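# One inequality for the projected Weiszfeld algorithm on a box

Claude

*Autonomous unpublished manuscript*

**Abstract**

The box-constrained Weber problem asks for the point of a box in $\mathbb{R}^n$ with the least weighted sum of distances to $m$ non-collinear points, called vertices. Pilotta and Torres proposed to solve it by projecting each Weiszfeld step onto the box. They proved that, away from the vertices, the method descends and its fixed points, the KKT points and the solution coincide.

We give a short proof of these results. It rests on one inequality, which says that each new iterate solves exactly a Weber problem with rescaled weights. The same inequality shows that, if no iterate is a vertex, the whole sequence converges to the solution, even when the solution is a vertex. No majorizing function, subdifferential or Fejér monotonicity is needed.

**Keywords:** Weber problem - projected Weiszfeld algorithm - box constraints - convergence

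## 1 Introduction.

Fix distinct vertices $a_1,\dots,a_m\in\mathbb{R}^n$, not all on one line, and weights $w_1,\dots,w_m>0$. The Weber function is

$$f(x)=\sum_{j=1}^m w_j\,d_j(x),\qquad d_j(x)=\|x-a_j\|, \tag{1}$$

where the norm is Euclidean. Given a nonempty box $[l,u]=\{x\in\mathbb{R}^n: l_i\le x_i\le u_i,\ i=1,\dots,n\}$, we study the problem

$$\operatorname{argmin}\ f(x)\quad\text{s.t.}\quad x\in[l,u]. \tag{2}$$

For the problem without constraints, E. Weiszfeld (see [1]) proposed to iterate the map

$$T(x)=\frac{1}{A(x)}\sum_{j=1}^m\frac{w_j}{d_j(x)}\,a_j,\qquad A(x)=\sum_{j=1}^m\frac{w_j}{d_j(x)}, \tag{3}$$

which is extended to the vertices by $T(a_j)=a_j$. H. Kuhn (see [2], and [3] for an exposition) proved convergence to the minimizer provided that no iterate is a vertex. The delicate case is that of iterates accumulating at a vertex. Kuhn handles it by deriving an optimality test for vertices and showing that a vertex which fails the test repels the iterates. Beck and Sabach (see [4]) gave a later analysis based on Fejér monotonicity.

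In [5] Pilotta and Torres composed $T$ with the projection onto the box. Their main results, for points other than the vertices, are strict descent [5, Theorem 4.1] and the equivalence of fixed points, KKT points and solutions of (2) [5, Theorem 4.5]. They split the coordinates into three classes and minimize an auxiliary quadratic function over the free ones. Torres (see [6]) extended this approach to closed convex sets.

The closest work, and the simplest complete treatment that we know, is that of S. D. Nguyen [7]. It adapts [4] to closed convex sets in Hilbert spaces and proves convergence of the whole sequence when no iterate is a vertex. The argument has five steps:

1. optimality conditions, at vertices and elsewhere, from subdifferential calculus;
2. descent, by minimizing a quadratic majorant;
3. a quadratic upper estimate for $f$;
4. Fejér monotonicity, from that estimate and the gradient inequality;
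5. identification of the limit, which at a vertex requires constructing a subgradient.

In this paper a single inequality (Lemma 3.1) replaces the first four steps and reduces the fifth to a termwise limit. It compares the new iterate with an arbitrary feasible point $z$. Taking for $z$ the old iterate gives descent. At a fixed point its right-hand side vanishes, which gives optimality. Passing to the limit gives convergence.

The theorems are thus known, and our contribution is the proof. Several of its ingredients are also known. The projection inequality (5) is used in [6, 7]. Ratios of consecutive distances to a vertex occur in [2], and the sum of squares in (9) is the remainder in [5, Lemma 3.7], familiar from Kuhn's descent proof. Our use of the Cauchy–Schwarz inequality is the usual weak duality argument (see [8]). Changing the weights to make a given point optimal is the subject of the inverse Weber problem (see [9]). We have not found in the literature the derivation of all three results from Lemma 3.1.

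Section 2 fixes the notation and recalls two elementary facts. Section 3 contains the inequality, and Section 4 deduces the main results. Section 5 illustrates the role of the vertices, and Section 6 concludes.

## 2 Some definitions.

In this section we define the algorithm and prove the two standard facts that we need.

The projection $P:\mathbb{R}^n\to[l,u]$ is given by $(P(v))_i=\min\{u_i,\max\{l_i,v_i\}\}$. The algorithm of [5] is

$$x^{(k+1)}=\tilde T(x^{(k)}),\qquad \tilde T=P\circ T,\qquad x^{(0)}\in[l,u]. \tag{4}$$

**Remark 2.1** *For all $v\in\mathbb{R}^n$ and $z\in[l,u]$,*

$$\langle P(v)-v,\;P(v)-z\rangle\le0. \tag{5}$$

**Proof.** The $i$-th term of the inner product is $(l_i-v_i)(l_i-z_i)\le0$ if $v_i<l_i$. It is $(u_i-v_i)(u_i-z_i)\le 0$ if $v_i>u_i$, and it is zero otherwise. ■

**Remark 2.2** *Problem (2) has exactly one solution, which we denote by $x^*$.*

**Proof.** A solution exists by compactness. If $x\ne x'$ were two solutions, their midpoint could not have a smaller value of $f$. Hence the triangle inequality for $(x-a_j)+(x'-a_j)$ would be an equality for every $j$. This would put all the vertices on the line through $x$ and $x'$. ■

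Finally, we record how one step changes the distances to the vertices.

**Definition 2.3** *If $x$ is not a vertex, let*

$$\rho_j(x)=\frac{d_j(\tilde T(x))}{d_j(x)},\qquad j=1,\dots,m. \tag{6}$$

## 3 Properties.

We need only one property of the iteration: $\tilde T(x)$ solves problem (2) when each weight $w_j$ is replaced by $w_j\rho_j(x)$. This is inequality (8) below, which we use in the form (7).

**Lemma 3.1** *Suppose that $x$ is not a vertex, and let $y=\tilde T(x)$. Then, for every $z\in[l,u]$,*

$$f(y)-f(z)\le\sum_{j=1}^m w_j\,\bigl(1-\rho_j(x)\bigr)\bigl(d_j(y)-d_j(z)\bigr). \tag{7}$$

**Proof.** By the Cauchy–Schwarz inequality,

$$d_j(y)\bigl(d_j(y)-d_j(z)\bigr)\le\|y-a_j\|^2-\langle y-a_j,\,z-a_j\rangle=\langle y-a_j,\,y-z\rangle .$$

Multiply by $w_j/d_j(x)$ and sum over $j$. By (3), and by (5) with $v=T(x)$,

$$\sum_{j=1}^m w_j\,\rho_j(x)\bigl(d_j(y)-d_j(z)\bigr)\le A(x)\,\langle y-T(x),\,y-z\rangle\le0. \tag{8}$$

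The left-hand side of (8) is the left-hand side of (7) minus its right-hand side. ■

## 4 Main results.

We now read descent, convergence and optimality from (7). The first theorem contains [5, Theorem 4.1].

**Theorem 4.1** *Suppose that $x\in[l,u]$ is not a vertex, and let $y=\tilde T(x)$. Then*

$$f(x)-f(y)\ge\sum_{j=1}^m w_j\,\frac{\bigl(d_j(x)-d_j(y)\bigr)^2}{d_j(x)}. \tag{9}$$

*Moreover, $f(y)<f(x)$ unless $y=x$.*

**Proof.** Inequality (9) is (7) with $z=x$. If $f(y)=f(x)$, then (9) forces $\rho_j(x)=1$ for every $j$, and (7) says that $y$ is a solution. Then $x$ is also a solution, and $x=y$ by Remark 2.2. ■

In particular, if no iterate is a vertex, $f(x^{(k)})$ decreases strictly until a fixed point is reached. The next theorem identifies the limit. Unlike [5, Corollary 4.4], it does not assume that the sequence converges.

**Theorem 4.2** *If no term of the sequence (4) is a vertex, then $x^{(k)}\to x^*$. This holds whether or not $x^*$ is a vertex.*

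**Proof.** The values $f(x^{(k)})$ are nonincreasing and nonnegative, so their successive differences tend to zero. Since each $d_j$ is bounded on the box, (9) gives

$$d_j(x^{(k)})-d_j(x^{(k+1)})\to0,\qquad j=1,\dots,m. \tag{10}$$

Let $\bar x$ be a limit point of the sequence, and choose an infinite set $K$ of indices along which $x^{(k+1)}\to\bar x$. If $\bar x$ is a vertex, the distances $\|x^{(k)}-\bar x\|$ are positive and have infimum zero, so they reach a new minimum infinitely often. In that case we take for $K$ the set of those $k$ for which $\|x^{(k+1)}-\bar x\|$ is a new minimum.

Fix $z\in[l,u]$, apply (7) with $x=x^{(k)}$, and let $k\to\infty$ in $K$. Consider the $j$-th term on the right.

- If $a_j\ne\bar x$, then by (10) both $d_j(x^{(k+1)})$ and $d_j(x^{(k)})$ tend to $d_j(\bar x)>0$. Hence $\rho_j(x^{(k)})\to1$, and the term tends to zero.
- If $a_j=\bar x$, then $0\le\rho_j(x^{(k)})\le1$ by the choice of $K$. Hence the term is at most $w_j\,d_j(x^{(k+1)})$, which tends to zero.

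Thus $f(\bar x)\le f(z)$ for every $z\in[l,u]$, that is, $\bar x=x^*$. A sequence in a compact set with only one limit point converges to that point. ■

It remains to bring in the multipliers. If $x$ is not a vertex, then $\nabla f(x)=\sum_j w_j(x-a_j)/d_j(x)=A(x)(x-T(x))$. Such an $x$ is therefore a KKT point of (2) when $x\in[l,u]$ and there are vectors $\mu,\nu\ge0$ in $\mathbb{R}^n$ with

$$A(x)\bigl(x-T(x)\bigr)=\mu-\nu,\qquad \mu_i(x_i-l_i)=\nu_i(u_i-x_i)=0,\quad i=1,\dots,n. \tag{11}$$

The following is [5, Theorem 4.5]. The exclusion of vertices is implicit there, since the KKT system is not defined at a vertex. Section 5 shows that it cannot be dropped.

**Theorem 4.3** *If $x$ is not a vertex, these three statements are equivalent:*

- *(a) $x$ is a KKT point of (2);*
- *(b) $x$ solves (2);*
- *(c) $\tilde T(x)=x$.*

**Proof.** Each statement implies that $x\in[l,u]$. By Theorem 4.1, (b) implies (c). If (c) holds, then $\rho_j(x)=1$ for every $j$, and (7) gives (b).

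Since $A(x)>0$, multipliers satisfying (11) exist if and only if, for every $i$,

$$x_i>(T(x))_i\ \Longrightarrow\ x_i=l_i,\qquad\qquad x_i<(T(x))_i\ \Longrightarrow\ x_i=u_i. \tag{12}$$

Indeed, the first inequality forces $\mu_i>0$ and the second forces $\nu_i>0$. Conversely, under (12) we can take for $\mu$ and $\nu$ the positive and negative parts of $A(x)(x-T(x))$. For $x\in[l,u]$, condition (12) says precisely that $x=P(T(x))$. Hence (a) is equivalent to (c). ■

The same proofs cover the more general setting of [7].

**Remark 4.4** *Theorems 4.1 and 4.2, and the equivalence of (b) and (c) in Theorem 4.3, remain true when the box is replaced by a nonempty closed convex subset of a real Hilbert space, and $P$ by the metric projection onto it.*

**Proof.** Inequality (5) is the standard characterization of the metric projection. Only the uniqueness part of Remark 2.2 was used, and its proof is unchanged. For $k\ge1$ the iterates lie in the compact set $P(\operatorname{conv}\{a_1,\dots,a_m\})$, which takes the place of the box in the boundedness and compactness arguments of Theorem 4.2. ■

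## 5 An example.

One example, which can be checked by hand, shows both ways in which the vertices matter. Take the box $[0,1]^2$ and

$$a_1=(0,0),\quad a_2=(1,0),\quad a_3=(0,-1),\qquad w_1=2,\quad w_2=w_3=1.$$

The triangle inequality gives $f=(d_1+d_2)+(d_1+d_3)\ge2=f(a_1)$, so $x^*=a_1$.

The vertex $a_2$ is a fixed point of $\tilde T$, but $f(a_2)=2+\sqrt2>2$. Hence the hypotheses about vertices in Theorems 4.2 and 4.3 are needed.

For $0<t<1$, the second coordinate of $T(t,0)$ is negative, and

$$\tilde T(t,0)=\left(\frac{t}{2-t+t(1-t)/\sqrt{1+t^2}},\ 0\right).$$

The denominator exceeds $2-t>1$. Starting from such a point, the iterates therefore converge to $a_1$ without meeting any vertex, and $\rho_1(x^{(k)})\to1/2$. So the ratios need not all tend to $1$, and the second case in the proof of Theorem 4.2 does occur.

## 6 Conclusions.

A projected Weiszfeld step from a point other than a vertex solves a Weber problem whose weights are multiplied by the ratios of new to old distances. For non-collinear vertices, this fact yields the descent and fixed-point theorems of Pilotta and Torres. It also yields convergence of every sequence of iterates that avoids the vertices. The gradient of $f$ appears only in the statement of the KKT conditions, so a limit at a vertex needs no optimality test of its own.
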